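# Exploration from Threads Alone in Parallel Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel Monte Carlo Tree Search (MCTS) has two sources of exploration: the pUCT bonus, and the virtual loss that keeps concurrent threads apart. Recent experiments suggest that the second can stand in for the first. We ask whether the bonus can then be removed altogether. For a single decision among $K$ actions, it can. With $n$ simulations, $T$ threads and no bonus, we prove that the worst-case regret is $\Theta(\min\{n,\,T\log K+nK/T\})$, which has the form of the exponential-weights bound with learning rate $1/T$. For two consecutive decisions, the relation reverses: on a fixed deterministic tree, the exploration coefficient needed to find the best move is $\Theta(T/\sqrt n)$, and so grows with the thread count. A larger constant virtual loss does not repair this, but one that increases toward the root does. For game trees of fixed depth $D$ and fixed branching factor, with $\log^2n\le T\le\sqrt{n/\log^{D-1}n}$, the best depth-dependent virtual loss has worst-case regret $\Theta(\sqrt{n\log^{D-1}n})$.

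## 1 Introduction

Planning systems such as AlphaGo and MuZero divide a limited number of simulations between moves that look good and moves that have been examined too little [1, 2]. They use MCTS [3] with the pUCT rule, which adds to each value estimate a bonus scaled by an exploration coefficient $c$. When $c=0$, sequential search is greedy, and a few unlucky samples can make it discard the best move permanently.

Parallel search spreads its visits in a second way. Under virtual loss [4], an unfinished simulation is provisionally scored as a defeat, which diverts the threads behind it. Cheng, Tsai, Hong and Kandemir [5] studied the two mechanisms together. Under a contention assumption, they showed that $T$ threads begin to change the order of the search depth at $T\approx\sqrt n$. In Go, they measured that the best coefficient falls as threads are added, and they suggested that it may approach zero under high parallelism.

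However, a wider tree need not be a better-informed one. The bonus favors actions that have few samples, whereas virtual loss vanishes as soon as the pending simulations return. To our knowledge, it has not been asked whether virtual loss carries any learning guarantee of its own.

In this work, we therefore ask: **can threads replace the exploration bonus?** We analyze the virtual-loss rule itself, run in synchronous rounds, without assuming contention, a minimum value gap, or convergence of the value estimates. At a single decision, $\Theta(\sqrt n)$ threads make greedy search minimax optimal for a fixed number of actions (Theorem 1). With two decisions, threads can increase the coefficient that is required (Theorem 2), and every constant virtual loss has linear regret (Theorem 3). Finally, a depth-dependent virtual loss restores square-root regret in two-player trees, at an optimal cost of $\Theta(\sqrt{\log n})$ per additional level (Theorem 4).

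## 2 Background

### 2.1 Game Trees and Regret

A *game tree* is a finite rooted tree of depth at most $D$. Each internal node has between $1$ and $b$ children and belongs to either the maximizing or the minimizing player. Each leaf has a reward distribution on $[0,1]$. A simulation descends from the root to a leaf and draws an independent reward there.

The value $V_s$ of a leaf is its mean reward. The value of an internal node is the maximum or minimum of its children's values. We identify an action at $s$ with the child $a$ that it leads to, and define its gap as $\Delta_a=|V_s-V_a|$.

**Definition 1 (Regret).** If $N_a$ of the $n$ simulations pass through $a$, the regret is

$$G=\sum_{a\ne\text{root}}N_a\Delta_a .$$

When every node maximizes, $G$ is the usual cumulative pseudo-regret. In every tree, the most visited root action has gap at most $bG/n$, so $G$ also controls the quality of the move played.

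### 2.2 Parallel pUCT with Virtual Loss

The search runs for $R=n/T$ rounds, where $R$ is an integer. In each round, $T$ simulations descend one after another, and their rewards are then backed up together. A round is thus a stale selection window in the sense of [5].

For a child $a$ of $s$, let $N_a$ and $O_a$ count its completed and pending simulations. Let $Q_a$ be its mean completed reward for the player at $s$. The minimizing player values a reward $r$ at $1-r$.

**Definition 2 (Selection rule).** At a node $s$ of depth $d$, a simulation selects the child maximizing

$$\frac{N_aQ_a-L_dO_a}{N_a+O_a}+cP(s,a)\frac{\sqrt{\sum_{a'}(N_{a'}+O_{a'})}}{1+N_a+O_a},\tag{1}$$

where the prior $P(s,\cdot)$ is uniform and $L_d\ge0$. A child with $N_a+O_a=0$ has score $+\infty$. Ties go to the smallest $N_a+O_a$, and then follow a fixed order.

Each pending simulation therefore counts as one visit with reward $-L_d$. The *standard* virtual loss is $L_d=0$, which scores it as an ordinary defeat. In the first round, every node deals its simulations to its children in turn. All logarithms are natural unless a base is shown.

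## 3 Related Work

Virtual loss was described by Chaslot et al. [4], and its search overhead has been studied experimentally [6]. Liu et al. [7, 8] introduced pending counts into the UCT bonus, proved a regret bound for the resulting bandit rule, and gave necessary conditions for parallel search to match sequential regret. These works keep the bonus and measure what parallelism loses. The pUCT bonus has an interpretation as regularized policy optimization [9], and Oren et al. [10] point out that virtual loss lacks a comparable one. The closest work is [5], which supplies our question and leaves a quantitative account of the interaction between $c$ and $T$ open.

In bandit problems, sequential greedy selection fails in general [11], although it can succeed when there are many arms [12]. Batched algorithms attain near-minimax regret in very few rounds by using explicit elimination tests [13, 14]. Theorem 1 does not improve these rates. It shows that a heuristic already used in MCTS attains them, up to $\sqrt{\log K}$, with no confidence bound or randomization.

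Our proofs draw on several earlier ideas. With $c=L_d=0$, rule (1) is Adams's method of apportionment [15], with accumulated rewards as votes. The potential in Theorem 1 is adapted from the analysis of exponential weights [16], and one lower bound uses the classical change of measure [17]. Depth-dependent exploration parameters appear in the bonus-based algorithms of [18, 19]. Trees that hide a good leaf behind a poor average underlie the sequential lower bounds of [18, 20]. In our examples the depth is fixed, and the threads create the poor average.

## 4 Characterization of the Standard Virtual Loss

In this section, $L_d=0$ at every depth. All proofs are in Appendix A.

### 4.1 A Single Decision

**Theorem 1 (Threads replace the bonus).** *Consider a maximizing root with $K\ge2$ leaves, searched with $c=0$. The supremum of the expected regret over all reward distributions is*

$$\Theta\left(\min\left\{n,\ T\log K+\frac{nK}{T}\right\}\right),\tag{2}$$

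*with absolute implied constants.*

**Corollary 1.1.** *For $n\ge K\log K$ and $T=\Theta(\sqrt{nK/\log K})$, the worst-case expected regret is $\Theta(\sqrt{nK\log K})$.*

*Remark 1.* For $n\ge K$, every bandit algorithm has worst-case regret $\Omega(\sqrt{nK})$ [16]. For fixed $K$, greedy search is therefore minimax optimal in order exactly when $T=\Theta(\sqrt n)$. This is also the scale at which the depth law of [5] changes.

*Remark 2.* Exp3 with learning rate $\eta$ has regret $O(\eta^{-1}\log K+\eta nK)$, and (2) has this form with $\eta=1/T$. The reason is that, up to rounding, a round replaces $N_a$ by $N_a\max\{1,Q_a/\theta\}$ for a common threshold $\theta$ (Lemma 1). Virtual loss thus performs a multiplicative update on the visit counts.

### 4.2 Two Consecutive Decisions

**Theorem 2 (Threads increase the required bonus).** *Consider a maximizing root with two children: a leaf $y$ with deterministic reward $9/10$, and a maximizing node $z$ whose four leaves have deterministic rewards $1,0,0,0$. Let $T$ be a multiple of $8$. There is an absolute constant $C$ such that:*

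1. *If $c\le T/(20\sqrt n)$, the optimal action $z$ is never selected after the first round.*
2. *If $CT/\sqrt n\le c\le\sqrt n/C$, then $z$ receives more than half of the simulations.*

*Remark 3.* For $n\ge C^2T$, the coefficient needed to find the best move is thus $\Theta(T/\sqrt n)$. The threads force $\Omega(T)$ visits to the bad leaves of $z$, and the root takes those visits as evidence against $z$. This is consistent with the Go measurements in [5], but it shows that lowering $c$ as $T$ grows is not safe on every tree.

## 5 Characterization of Tuned Virtual Loss

We now set $c=0$ and let the losses depend on $n$ and $T$. Fix $b\ge2$ and $D\ge1$, and write $\bar G(L_0,\dots,L_{D-1})$ for the supremum of $\mathbb EG$ over all game trees with these parameters. The statements below hold as $n\to\infty$, with constants depending only on $b$ and $D$.

**Theorem 3 (Constant virtual loss).** *If $D\ge2$ and $T\ge\log^2n$, then*

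$$\inf_{L\ge0}\bar G(L,\dots,L)=\Theta(n).$$

**Theorem 4 (General virtual loss).** *If $\log^2n\le T\le\sqrt{n/\log^{D-1}n}$, then*

$$\inf_{L_0,\dots,L_{D-1}\ge0}\bar G(L_0,\dots,L_{D-1})=\Theta\left(\sqrt{n\log^{D-1}n}\right).$$

*For a sufficiently large constant $C_0$, this order is attained by*

$$L_d=(C_0\log n)^{D-1-d}\cdot\frac1T\sqrt{\frac{n}{\log^{D-1}n}}.\tag{3}$$

*The lower bound holds for every $T\ge\log^2n$.*

**Corollary 4.1.** *Under (3), with $T$ in the range above, the most visited root action has expected gap $O(\sqrt{\log^{D-1}n/n})$ on every game tree.*

*Remark 4.* Exploration below a child can leave a permanent deficit of order $L_{d+1}T$ in its total reward. In round $t$, this deficit reduces the child's share of the visits at a rate of order $L_{d+1}/(L_dt)$. The harmonic sum of these rates is why adjacent losses must differ by a factor of order $\log n$.

## 6 Concluding Remarks

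Threads can supply all the exploration that a search needs. The standard virtual loss suffices for one decision, while deeper trees require a loss that grows toward the root.

Our analysis is limited to synchronous rounds, uniform priors, a known budget, and finite trees with independent leaf rewards. The constants in Theorems 2–4 are large, and we make no empirical claim about playing strength. Theorems 3 and 4 do not cover fewer than $\log^2n$ threads, where rounding can affect the allocation. That regime, asynchronous backups, and expanding trees with learned evaluations remain open.

## A Proof

We write $N_a(t)$, $Q_a(t)$ and $G(t)$ for values after $t$ rounds. Within one round, unprimed quantities refer to its start, $O_a$ is the number of selections of $a$ in it, and $N'_a=N_a+O_a$. For a leaf $a$, let $S_a(k)$ be the sum of its first $k$ rewards minus $kV_a$.

Let $\phi(x)=x^{1/4}+x^{3/4}$. The function $\phi$ increases, $\phi(x)/x$ decreases, and $\phi(x)\le1+x$. Comparison with an integral gives

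$$\sum_{k=1}^m\frac{\phi(k/k_0)}k\le4\phi(m/k_0)\qquad(k_0>0).\tag{4}$$

**Lemma 1 (One round).** *Let $c=0$. Consider a node $s$ with loss $L$ whose children all have $N_a\ge1$. Put $q_a=L+Q_a$ and $\theta=\max_aq_aN_a/N'_a$.*

1. *If $O_j\ge1$, then $q_jN_j/(N'_j-1)\ge\theta$.*
2. *Suppose $L\ge1$ and $N_s\ge2b$. For a child $i$, put $\gamma=\sum_j(N_j/N_s)(Q_j-Q_i)^+$. Then*

$$\frac{N'_s}{N'_i}\le\frac{N_s}{N_i}\exp\left(\frac\gamma L+\frac{2b}{N_s}\right).\tag{5}$$

*Proof.* Part (1). With $o$ simulations pending at $a$, its score plus $L$ equals $q_aN_a/(N_a+o)$. Scores therefore never increase during the round. At the last selection of $j$, its score was at least every current score, and hence at least every final score.

Part (2). Since $q_j/q_i\le1+(Q_j-Q_i)^+/L$, Part (1) gives

$$N'_j\le1+\frac{N'_i}{N_i}N_j\left(1+\frac{(Q_j-Q_i)^+}{L}\right)$$

when $O_j\ge1$. The same bound is trivial when $O_j=0$. Summing yields $N'_s-b\le(N'_i/N_i)N_s(1+\gamma/L)$. Now use $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$. □

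**Lemma 2 (Noise).** *If a leaf has mean at most $\mu\in(0,1]$, then for every $k_0>0$,*

$$\mathbb E\sup_{k\ge1/\mu}\left(\frac{|S(k)|}{\phi(k/k_0)}\right)^4\le C(\mu k_0)^2,$$

*where $C$ is absolute.*

*Proof.* Each centered reward has second and fourth moments at most $\mu$. Thus $\mathbb ES(k)^4\le k\mu+3(k\mu)^2\le4(k\mu)^2$ for $k\ge1/\mu$.

For $j\in\mathbb Z$, consider the integers $k\ge1/\mu$ in $(2^{j-1}k_0,2^jk_0]$. By Doob's $L^4$ inequality, the expected maximum of $S(k)^4$ over this block is at most $13(2^j\mu k_0)^2$. On the block, $\phi(k/k_0)^4\ge\max\{2^{j-1},2^{3(j-1)}\}$. Its contribution is therefore at most $104\cdot2^{-|j|}(\mu k_0)^2$, which is summable over $j$. □

### A.1 Standard Virtual Loss

**Proof of Theorem 1.**

**(a) Upper bound.** Let $*$ be an optimal leaf, let $\mu=V_*$, and put $\tau_0=\mu T/K$. If $\tau_0<2$, then $G\le\mu n\le2nK/T$. We may therefore assume $\tau_0\ge2$. Every leaf then has $N_a(1)\ge T/(2K)\ge1/\mu$.

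Fix an integer $1\le\tau\le\tau_0$. Set $k_0=\tau T/K$, $\xi=10^{-3}$, and

$$X_a=\sup_{k\ge1/\mu}\frac{|S_a(k)|}{\xi\tau_0\,\phi(k/k_0)}.$$

Let $\mathcal E_\tau$ be the event that $X_*\le1$ and $\sum_aX_a^4\le K$. Since $\mu k_0=\tau\tau_0$, Lemma 2 and Markov's inequality give

$$\Pr(\mathcal E_\tau^c)=O\big((\tau/\tau_0)^2\big).\tag{6}$$

Steps 1–3 take place on $\mathcal E_\tau$.

*Step 1: A potential inequality.* Consider round $u+1$, where $u\ge1$. For a leaf with $O_a\ge1$, put $m_a=N'_a-1$, $x_a=(O_a-1)/m_a\in[0,1)$, and $e_a=|S_a(N_a)|/m_a$. Lemma 1(1) gives $\theta\le(\mu-\Delta_a)(1-x_a)+e_a$. We have $\Delta_ax_a\le\Delta_a/2+\mu x_a^2/2$, and $x-x^2/2\ge x/(1+x)$ on $[0,1]$. Hence

$$\mu-\theta\ge\frac{\Delta_a}2+\mu\,\frac{O_a-1}{N_a+2(O_a-1)}-e_a.$$

Average this inequality with weights $O_a/T$. By Cauchy–Schwarz,

$$\frac1T\sum_{a:\,O_a\ge1}\frac{O_a(O_a-1)}{N_a+2(O_a-1)}\ge\frac{(T-K)^2}{(u+2)T^2}\ge\frac{1-2K/T}{u+2}.$$

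If $Q_*>0$, the definition of $\theta$ gives

$$\log\frac{N'_*}{N_*}\ge\log\frac{Q_*}\theta\ge\frac{\mu-\theta}\mu-\log\frac\mu{Q_*}.$$

Together, these inequalities yield

$$\log\frac{N'_*}{N_*}\ge\frac{G(u+1)-G(u)}{2\mu T}+\frac{1-2K/T}{u+2}-\log\frac\mu{Q_*}-\frac{\sum_aO_ae_a}{\mu T}.\tag{7}$$

To sum the last term, note that $O_ae_a\le\xi\tau_0X_a\sum_{k=N_a}^{N'_a-1}\phi(k/k_0)/k$. By (4), the total of $O_ae_a$ over all leaves and all $u<t$ is at most

$$4\xi\tau_0\sum_aX_a\,\phi(N_a(t)/k_0)\le4\xi\tau_0K\phi(t/\tau)=4\xi\mu T\phi(t/\tau).$$

Here we applied Hölder's inequality to each of the two powers in $\phi$. The average of $X_a^4$ is at most $1$, and the average of $N_a(t)/k_0$ is $t/\tau$.

Also, $\log(t/3)\le\sum_{u=1}^{t-1}(u+2)^{-1}\le\log t$. Provided $Q_*(u)>0$ for all $u<t$, summing (7) and using $N_*(1)\ge T/(2K)$ gives

$$\log\frac{KN_*(t)}{tT}\ge\frac{G(t)-G(1)}{2\mu T}-\log6-\frac{2K}T\log t-\sum_{u=1}^{t-1}\log\frac\mu{Q_*(u)}-4\xi\phi(t/\tau).\tag{8}$$

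*Step 2: The optimal leaf keeps its share.* We show by induction that $N_*(t)\ge tT/(20K)$ for $t\le\min\{\tau,R\}$. This holds at $t=1$. Since $X_*\le1$, at every time

$$\left|\frac{Q_*}\mu-1\right|\le\frac\xi\tau\cdot\frac{\phi(N_*/k_0)}{N_*/k_0}.\tag{9}$$

For $u<t$, the induction hypothesis bounds the right side by $20\xi\phi(u/\tau)/u\le1/2$. Hence $Q_*(u)>0$ and $\log(\mu/Q_*(u))\le40\xi\phi(u/\tau)/u$. By (4), these terms sum to at most $320\xi$.

Moreover, $t\le T/K$ implies $(2K/T)\log t\le2/e$. The right side of (8) is therefore at least $-\log6-2/e-328\xi>-\log20$, which completes the induction.

*Step 3: Regret on $\mathcal E_\tau$.* For $u\ge\tau$, Step 2 gives $N_*(u)\ge k_0/20$. By (9), $Q_*(u)>0$ and $\log(\mu/Q_*(u))\le1/\tau$. At $t=R$, the sum in (8) is thus at most $1+R/\tau$, while the left side is at most $\log K$. Using $G(1)\le\mu T$, $K/T\le1/\tau$, and $\phi(x)\le1+x$, we obtain

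$$G=O(\mu T\log K+\mu n/\tau).\tag{10}$$

*Step 4: Expectation.* Let $\hat\tau$ be the largest power of two in $[1,\tau_0]$ for which $\mathcal E_{\hat\tau}$ holds, or $1/2$ if there is none. Then (10) holds with $\tau=\hat\tau$, trivially so in the last case.

Unless $\tau$ is the largest candidate, the event $\hat\tau=\tau$ implies $\mathcal E_{2\tau}^c$. By (6),

$$\mathbb E[1/\hat\tau]\le\frac2{\tau_0}+\sum_\tau O(\tau/\tau_0^2)=O(1/\tau_0),$$

where the sum runs over powers of two in $[1/2,\tau_0]$. Hence $\mathbb EG=O(T\log K+nK/T)$. The bound $G\le n$ is immediate.

**(b) Lower bound.** Let $k=\lceil T/K\rceil$. Give the last leaf in the tie-breaking order a Bernoulli reward of mean $1/(2k)$, and give all other leaves the deterministic reward $1/(4k)$.

If $T\ge K$, the last leaf receives $\lfloor T/K\rfloor$ visits in round 1. If $T<K$, it is first selected, if at all, in a later round. It then receives one visit in that round, because the first leaf already has a positive score.

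In both cases it receives at most $\min\{k,n/2\}$ initial visits. With probability at least $1/2$ they all return zero, and the leaf is never selected again. Therefore

$$\mathbb EG\ge\frac n{16k}\ge\frac1{32}\min\{n,nK/T\}.$$

This settles the case $T<K$.

For $T\ge K$, take also the deterministic rewards $1,\frac12,\dots,\frac12$, and put $w=N_1/\sum_{j\ne1}N_j$. Then $w(1)\le2/(K-1)$. If $O_1\ge1$, Lemma 1(1) gives $(N'_1-1)N_j\le2N_1N'_j$ for each $j\ne1$. Summing gives $w'\le2w+1/(K-1)$, which also holds when $O_1=0$.

Consequently $w(t)\le3\cdot2^{t-1}/(K-1)\le3$ for $t\le\log_2K$. Up to that time, at least a quarter of the visits are suboptimal. Thus $G\ge\frac18\min\{n,T\lfloor\log_2K\rfloor\}$, and the two instances together give (2). □

**Proof of Theorem 2.** Put $F=c\sqrt n$. After round 1, $N_y=N_z=T/2$, each leaf of $z$ has $T/8$ visits, and $Q_z=1/4$.

Part (1). In every later round, the score of $y$ is at least $0.9N_y/(N_y+T-1)>0.3$. Until $z$ is selected again, its score is at most $1/4+F/T\le0.3$. So $z$ is never selected again.

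Part (2). Take $C=10^5$, so that $CT\le F\le n/C$. After round 1, the leaf with reward $1$ always has score at least $1/9$.

Let $M$ be the current number of completed and pending visits to $z$. A zero leaf with $m$ such visits can be selected after round 1 only if $c\sqrt M/(4(1+m))\ge1/9$. The three zero leaves therefore hold at most $T+7c\sqrt M$ visits. At most $T$ visits are pending, so the score of $z$ is at least

$$1-\frac{2T}M-\frac{7c}{\sqrt M}.\tag{11}$$

Suppose $y$ receives an $(n/2)$-th visit. That selection occurs after round 1, and the score of $y$ is then at most $0.9+F/n\le0.9+1/C$. At the same moment, the bonus of $z$ is at least $c\sqrt{n/2}/(2(1+M))\ge F/(6M)$. Since $y$ is selected, $M\ge F/6$.

Using $c/\sqrt F\le C^{-1/2}$, we find that (11) is at least $1-12/C-18/\sqrt C>0.94$. This contradicts the selection of $y$. □

### A.2 Tuned Virtual Loss

Throughout this section, $c=0$, $T\ge\log^2n$, and $n$ is sufficiently large in terms of $b$ and $D$. When $L_{D-1}\ge1$, put $J=L_{D-1}T$.

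For $\varepsilon>0$, let $\mathcal F_\varepsilon$ be the event that $|S_a(k)|\le J\phi(\varepsilon k/J)$ for all leaves $a$ and all $k\ge1$. Lemma 2, with $\mu=1$ and $k_0=J/\varepsilon$, gives

$$\Pr(\mathcal F_\varepsilon^c)=O\big((J\varepsilon)^{-2}\big).\tag{12}$$

On $\mathcal F_\varepsilon$, we have

$$|S_a(k)|\le2\big(\psi(k)+\varepsilon k\big),\qquad\psi(k):=J\min\{1,(\varepsilon k/J)^{1/4}\}.\tag{13}$$

**Lemma 3 (Upper estimate).** *There are constants $C_0$ and $B$, depending only on $b$ and $D$, with the following property. Suppose $L_{D-1}\ge1$ and $L_d\ge C_0L_{d+1}\log n$ for $d<D-1$. Then, on $\mathcal F_\varepsilon$,*

$$G\le B(L_0T+\varepsilon n),$$

*and every child $j$ of the root satisfies $\Delta_jN_j\le B(L_0T+\varepsilon N_j)$.*

*Proof.* Set $L_D=0$ and $\beta=1/(6b)$. Define $Y_s=|S_s(N_s)|$ at a leaf, and $Y_s=\sum_j(\Delta_jN_j+Y_j)$ at an internal node with children $j$. Then $G\le Y_{\text{root}}$.

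By induction from the leaves, the total reward through $s$ differs from $V_sN_s$ by at most $Y_s$. Writing $v$ for the value of $s$ to the player at $s$, we therefore have

$$|Q_j-(v-\Delta_j)|\le Y_j/N_j.\tag{14}$$

We will choose constants in the order $B_D=2,\kappa_{D-1},B_{D-1},\dots,\kappa_0,B_0$. Each depends only on $b$, $D$ and the earlier ones, and every $B_d\ge2$. We choose $C_0$ afterward.

Put $\tau_{\text{root}}=\infty$. For a child $j$ of a node $s$ at depth $d$, put

$$\tau_j=\min\left\{\tau_s,\ \frac{\kappa_dL_d}{\varepsilon+\Delta_j}\right\}.$$

We claim that, for every node $s$ at depth $d$ and every $t_0\le R$, if

$$N_s(t)\ge\beta^dT\min\{t,\tau_s\}\tag{15}$$

for all $1\le t\le t_0$, then for all such $t$,

$$Y_s(t)\le B_d\big[L_dT+\psi(N_s(t))+(\varepsilon+L_d/\tau_s)N_s(t)\big].\tag{16}$$

We use downward induction on $d$. For leaves, (16) follows from (13). Let $s$ be an internal node satisfying (15).

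Whenever a child $j$ satisfies (15) up to some time, the induction hypothesis gives (16) for $j$ up to that time. We have $1/\tau_j\le1/\tau_s+(\varepsilon+\Delta_j)/(\kappa_dL_d)$. For large $n$, we also have $B_{d+1}L_{d+1}\le\kappa_dL_d/2$. Thus (16) for $j$ implies

$$Y_j\le\tfrac12\Delta_jN_j+2B_{d+1}\big[L_{d+1}T+\psi(N_j)+(\varepsilon+L_{d+1}/\tau_s)N_j\big].\tag{17}$$

*Step 1: The children satisfy (15).* We show by induction on $t\le t_0$ that every child $i$ satisfies

$$N_i(u)\ge\beta N_s(u)\qquad\text{for }1\le u\le\min\{t,\lceil\tau_i\rceil\}.\tag{18}$$

Since $\tau_i\le\tau_s$ and counts never decrease, (18) implies (15) for $i$ up to time $t$.

The first round gives $N_s(1)\ge\lfloor T/b^d\rfloor\ge2b$ and $N_s(1)/N_i(1)\le2b$. This proves (18) for $t=1$.

Assume (18) at time $t<t_0$. Then (17) holds for all children up to time $t$. It suffices to consider a child $i$ with $t<\tau_i$. For $u\le t$, we have $\beta^{d+1}Tu\le N_i(u)\le N_s(u)\le Tu$. By (14),

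$$(Q_j-Q_i)^+\le(Y_j/N_j-\Delta_j)^++\Delta_i+Y_i/N_i.$$

Substituting (17), the quantity $\gamma$ of Lemma 1 satisfies, at time $u$,

$$\gamma(u)\le\tfrac32\Delta_i+C\left[\frac{L_{d+1}}u+\frac{\psi(Tu)}{Tu}+\varepsilon+\frac{L_{d+1}}{\tau_s}\right],$$

where $C$ depends only on $b$, $D$ and $B_{d+1}$. Since $\varepsilon t\le\kappa_dL_d$ and $J\le L_dT$,

$$\sum_{u\le t}\frac{\psi(Tu)}{L_dTu}\le\frac{4J}{L_dT}\left(\frac{\kappa_dL_dT}J\right)^{1/4}\le4\kappa_d^{1/4}.$$

Using also $\Delta_it\le\kappa_dL_d$, $t\le\tau_s$, and $\sum_{u\le t}1/u\le1+\log n$, we obtain

$$\sum_{u\le t}\left(\frac{\gamma(u)}{L_d}+\frac{2b}{N_s(u)}\right)\le\tfrac32\kappa_d+C\left[\frac3{C_0}+4\kappa_d^{1/4}+\kappa_d\right]+\frac{2b(1+\log n)}{\beta^dT}.$$

Choose $\kappa_d$ so that the terms containing it total at most $1/3$. For large $C_0$ and $n$, the other two terms are each at most $1/3$. By (5), $N_s(t+1)/N_i(t+1)\le2be<6b$, which proves (18) at time $t+1$.

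*Step 2: Regret at $s$.* By Step 1, all children satisfy (15) and (17) up to time $t_0$. Fix $t\le t_0$, a child $j$, and an optimal child $*$.

If $j$ is not selected in rounds $2,\dots,t$, then $N_j(t)\le T$. Otherwise, let $u+1\le t$ be the last round in which it is selected. At time $u$, Lemma 1(1) gives $q_j\ge q_*N_*/(N_*+T)$. Since $q_*\le2L_d$, this gives $Q_*-Q_j\le2L_dT/N_*$. By (14),

$$\Delta_j\le\frac{2L_dT+Y_*}{N_*}+\frac{Y_j}{N_j}.$$

Multiply by $N_j$ and apply (17) to $j$ and $*$, using $\psi\le L_dT$ and $L_{d+1}\le L_d$. At time $u$, we get

$$\tfrac12\Delta_jN_j\le C'\big[L_dT(1+N_j/N_*)+(\varepsilon+L_d/\tau_s)N_j\big].$$

By (15) for $*$ and the bound $N_j(u)\le Tu$,

$$\frac{N_j}{N_*}\le\beta^{-d-1}\left(1+\frac{N_j}{T\tau_*}\right).$$

Moreover, $L_d/\tau_*\le L_d/\tau_s+\varepsilon/\kappa_d$ and $N_j(u)\le N_j(t)\le N_j(u)+T$. In either case, therefore,

$$\Delta_jN_j(t)\le C''\big[L_dT+(\varepsilon+L_d/\tau_s)N_j(t)\big],\tag{19}$$

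where $C''$ depends only on $b$, $D$, $B_{d+1}$ and $\kappa_d$. Summing (17) and (19) over the children gives (16), with $B_d$ independent of $C_0$. This proves the claim.

The root satisfies (15), since its count is $Tt$. The lemma now follows from (16) and (19) at the root. □

**Lemma 4 (Lower estimates).** *Suppose every $L_d\ge1$. Let $\Gamma$ be the supremum of $\mathbb EG$ over trees of depth at most $D$ whose internal nodes all maximize and have at most two children.*

1. *For every $d\le D-1$, $\Gamma\ge\min\{n,L_dT\}/6$.*
2. *If $d\le D-2$ and $\rho:=\max\{1,L_d/L_{d+1}\}\le\log n$, then $\Gamma\ge ne^{-1440\rho}/144$.*
3. *If $J^2\le n/2$, then $\Gamma=\Omega(n/J)$.*

*Proof.* A chain of one-child nodes passes on all $T$ simulations in every round, so a construction can be placed at any depth.

We first record a consequence of (5). Let $s$ have two children and loss $L$, let $t\le\min\{R,\lceil L\rceil\}$, and suppose $N_s(u)\ge Tu/6$ for $u\le t$. Since $\gamma\le1$ and $\sum_{u\le t}4/N_s(u)=o(1)$, each child $i$ satisfies

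$$N_s(t)/N_i(t)\le(2+o(1))e^{1+o(1)}\le6.\tag{20}$$

Part (1). At depth $d$, place a node with two deterministic leaves of rewards $1$ and $0$. Apply (20) at $t=\min\{R,\lceil L_d\rceil\}$.

Part (2). Put $\Lambda=e^{1440\rho}$, $\delta=1/(72\Lambda)$, and $t_1=\lceil\min\{L_d,L_{d+1}\}\rceil$. If $\Lambda Tt_1>n/2$, then Part (1) and $L_d\ge t_1/2$ give $\Gamma\ge n/(24\Lambda)$. We may therefore assume $\Lambda Tt_1\le n/2$.

At depth $d$, place a node with two children: a leaf $y$ with deterministic reward $1-\delta$, and a node $z$ with deterministic leaves $1$ and $0$. Apply (20) first to this node and then to $z$. At time $t_1$, the ratio $w=N_z/N_y$ is at most $5$, and the zero leaf has at least $Z:=Tt_1/36$ visits.

For $t_1\le t\le\Lambda t_1$, we have $N_z\le36\Lambda Z$. Hence $Q_y-Q_z\ge Z/N_z-\delta\ge Z/(2N_z)$. Since $q_y\le2L_d$,

$$\frac{q_z}{q_y}\le1-\frac Z{4L_dN_z}.$$

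If $z$ is selected in round $t+1$, Lemma 1(1) yields

$$w'\le\frac{q_z}{q_y}\,w+\frac1{N'_y}\le w-\frac{Z/(4L_d)-1}{N_y}\le w-\frac1{288\rho t}.$$

The last step uses $Z/(4L_d)\ge T/(144\rho)\ge2$ and $N_y\le Tt$.

If $z$ were selected in all these rounds, $w$ would fall by more than $\log\Lambda/(288\rho)=5$, which is impossible. So $z$ misses some round $t+1$ with $t\le\Lambda t_1$.

The last selection of that round shows that $q_yN_y/(N_y+T-1)\ge q_z$. The left side strictly increases with $N_y$, while $q_z$ stays fixed until $z$ is selected. Thus $z$ is never selected again, and

$$G\ge\delta(n-\Lambda Tt_1)\ge\frac n{144\Lambda}.$$

Part (3). At depth $D-1$, place a node with a deterministic leaf of reward $1/2$ and a Bernoulli leaf $j$. The search below this node is a depth-one search with loss $L_{D-1}$. Let $B$ be the constant of Lemma 3 for depth one and two children.

By (12), there is a constant $C_1\ge1$ such that $\mathcal F_\varepsilon$ has probability at least $1/2$ for $\varepsilon=C_1/J$, whatever the reward distributions. Put $\Delta=2B\varepsilon$. Since $J\ge\log^2n$, we have $\Delta\le1/4$.

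Let $\mathbb P_-$ and $\mathbb P_+$ be the laws under which $j$ has mean $1/2-\Delta$ and $1/2+\Delta$. Under $\mathbb P_-$, Lemma 3 gives $N_j\le2BJ/\Delta\le J^2$ on $\mathcal F_\varepsilon$. The event $A=\{N_j(R)\le J^2\}$ therefore has $\mathbb P_-(A)\ge1/2$.

This event is determined by the first $\lfloor J^2\rfloor$ rewards of $j$. For one reward, the likelihood ratio $d\mathbb P_-/d\mathbb P_+$ has second moment $1+4\Delta^2/(1/4-\Delta^2)\le1+22\Delta^2$ under $\mathbb P_+$. By Cauchy–Schwarz,

$$\mathbb P_+(A)\ge\mathbb P_-(A)^2e^{-22\Delta^2J^2}=\Omega(1).$$

Under $\mathbb P_+$, the event $A$ forces $G\ge\Delta n/2=\Omega(n/J)$. □

*Remark 5.* Lemma 4 also yields lower bounds for losses below $1$. In a tree whose internal nodes all maximize, replace each reward $r$ by $(1+r)/2$. We have $L+(1+Q)/2=(2L+1+Q)/2$. Search with losses $L_d$ on the new tree therefore makes the same selections as search with losses $2L_d+1$ on the original tree, and has half the regret. So it suffices to bound $\Gamma$ for schedules with every $L_d\ge1$. This transformation keeps a constant schedule constant.

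**Proof of Theorem 3.** The upper bound is $G\le Dn$. The lower bound follows from Remark 5 and Lemma 4(2) with $\rho=1$. □

**Proof of Theorem 4.**

**(a) Upper bound.** Schedule (3) satisfies the hypotheses of Lemma 3, with $J=\sqrt{n/\log^{D-1}n}\ge T$. Let $\hat k\ge0$ be the least integer for which $\mathcal F_{2^{\hat k}/J}$ holds. By (12), $\Pr(\hat k\ge k)=O(4^{-k})$, so $\mathbb E2^{\hat k}=O(1)$. Lemma 3 gives

$$\mathbb EG=O(L_0T+n/J)=O\left(\sqrt{n\log^{D-1}n}\right).$$

**(b) Lower bound.** By Remark 5, assume every $L_d\ge1$. If $\max\{1,L_d/L_{d+1}\}\le(\log n)/5760$ for some $d\le D-2$, then Lemma 4(2) gives $\Gamma\ge n^{3/4}/144$, which suffices.

Otherwise, multiplying the ratios of adjacent losses gives $L_0T=\Omega(J\log^{D-1}n)$. By Lemma 4(1),

$$\Gamma=\Omega\big(\min\{n,\ J\log^{D-1}n\}\big).$$

This proves the bound when $J\ge\sqrt{n/(2\log^{D-1}n)}$. For smaller $J$, Lemma 4(3) gives

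$$\Gamma=\Omega(n/J)=\Omega\left(\sqrt{n\log^{D-1}n}\right).\qquad\square$$
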